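# THE EXCESS OF STRINGENT SOLUTIONS WHEN THE ERROR DISTRIBUTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose $n$ location parameters are observed with independent errors whose common distribution is unknown, apart from having mean 0 and variance 1. A statistician who knows the mean and the variance $\sigma^2$ of the parameters can attain the risk $\sigma^2/(1+\sigma^2)$ by linear shrinkage. In Cogburn's theory of stringency [4], the minimax cost of not knowing these two moments is called the excess. It is written $e_n^*$ in the empirical Bayes problem and $e_n$ in the multivariate, or compound, problem.

Cogburn reports the bound $e_n^*=O(n^{-1/2})$ for errors with bounded fourth moment ([4], Section 4(b), and [3]). He proves $e_n^*\le e_n$ under general hypotheses, and he hopes that a nearly stringent rule for one problem will be nearly stringent for the other. The location problem is one of his two illustrations. We determine how far these statements can be improved for it.

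Section 2 states the problems and collects some elementary facts.

Section 3 treats the errors with $EZ^4\le K$, where $K\ge3$. Both excesses are asymptotic to $K/n$, and the centered James–Stein estimator attains this constant in both problems.

Section 4 treats the errors with $P(Z^2>y)\le Ay^{-q}$, where $1<q<2$ and $A\ge1$. Here
$$e_n^*\sim c^*An^{1-q},\qquad e_n\sim cAn^{1-q},$$
with explicit constants $c^*<c$, and the James–Stein estimator attains neither. Moreover, *every* sequence of rules that is asymptotically stringent in the empirical Bayes problem has multivariate excess bounded away from zero.

Section 5 shows that even the exponents can differ. For a certain class of errors with bounded third moments, and for infinitely many $n$, $e_n^*=O(n^{-1}\log n)$ while $e_n$ is of order $n^{-1/2}$.

For normal errors, bounds of order $1/n$ for the estimator of James and Stein [13] are classical; see Efron and Morris [7] and Donoho and Johnstone [5]. For other errors, Robbins [17] and Hesselager [11] study linear empirical Bayes rules, while Li [14] and Fathi, Goldstein, Reinert and Saumard [9] obtain consistency, risk bounds and adaptivity for shrinkage. I know of no earlier determination of the excess over all rules when the error distribution is unknown. For known errors and the full Bayes envelope, the various excesses are compared by Polyanskiy and Wu [16] and by Liang and Han [15].

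**2. The two problems.** We observe $X_i=\theta_i+Z_i$, $i=1,\dots,n$, with $n\ge3$. The $Z_i$ are independent of each other and of $\theta$, and have a common distribution $F\in\mathcal F$. Members of $\mathcal F$ have mean 0 and variance 1, and *we assume $\mathcal F$ contains the standard normal distribution.* Error distributions that vary with $i$ are not considered. Put $\rho(v)=v/(1+v)$ and $\rho(\infty)=1$. We use the following notions from [4].

1. A *rule* is an estimator $\delta_n(X_1,\dots,X_n)$ of $\theta_n$ that is symmetric in its first $n-1$ arguments. Interchanging coordinates turns it into an estimator $\delta$ of the vector $\theta$. By symmetry and convexity, other estimators, randomized or not, give no advantage in either problem below.

2. In the *empirical Bayes problem* the $\theta_i$ are independent with an arbitrary distribution $\pi$ of variance $\sigma^2\le\infty$. The excess of a rule is
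$$e_n^*(\delta_n)=\sup_{\pi,F}\{E(\delta_n-\theta_n)^2-\rho(\sigma^2)\}.$$

3. In the *multivariate problem* $\theta$ is fixed. Let $v(\theta)=n^{-1}\sum(\theta_i-\bar\theta)^2$. The envelope $r_n(\theta)$ is the minimax risk when $\bar\theta$ and $v(\theta)$ are known, and
$$e_n(\delta_n)=\sup_{\theta,F}\{n^{-1}E|\delta-\theta|^2-r_n(\theta)\}.$$

4. The *excesses* $e_n^*$ and $e_n$ are the infima over all rules. A sequence of rules is *asymptotically stringent* if the ratio of its excess to the infimum tends to 1.

LEMMA 2.1. *With $\lambda=nv(\theta)$,*
$$\rho(v(\theta))-\frac2n\le\frac{n-2}{n}\cdot\frac{\lambda}{n-1+\lambda}\le r_n(\theta)\le\rho(v(\theta)).$$

PROOF. The first inequality is clear, and the estimator $\bar\theta+\rho(v)(X_i-\bar\theta)$ gives the last. For the middle one, let a superscript $c$ denote centering. Take normal errors and $\theta^c$ uniform on its sphere. The Bayes estimator of $\theta^c$ is a multiple of $X^c$. Its loss is therefore at least $\lambda W_\perp/|X^c|^2$, where $W_\perp\sim\chi^2_{n-2}$ is the squared length of the part of $Z^c$ orthogonal to $\theta^c$. Size-biasing $W_\perp$ adds two degrees of freedom. Hence, with $P$ Poisson of mean $\lambda/2$,
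$$E\frac{W_\perp}{|X^c|^2}=(n-2)E\frac1{\chi^2_{n+1}(\lambda)}=E\frac{n-2}{n-1+2P}\ge\frac{n-2}{n-1+\lambda}.\qquad∎$$

Averaging over $\theta$ and using the concavity of $\rho$ gives Cogburn's inequality for this problem:
$$e_n^*(\delta_n)\le e_n(\delta_n).\tag{2.1}$$

LEMMA 2.2. *Let $x,z$ be vectors, $\nu>0$ and $0\le B\le1$. Put $C=\max(\nu,|x|^2)$, $b=\nu/C$ and $D=\langle x,z\rangle-\nu$. Then*
$$|z-bx|^2-|z-Bx|^2\le-C(b-B)^2-2(b-B)D\le D^2/C.$$

PROOF. The left side is $(b^2-B^2)|x|^2-2(b-B)(bC+D)$. If $|x|^2<C$ then $b=1\ge B$, so replacing $|x|^2$ by $C$ does not decrease it. This gives the middle expression. ∎

Define the *uncentered excesses* of a rule by using $\rho(E\theta_1^2)$ and $\rho(|\theta|^2/n)$ in place of the two envelopes.

LEMMA 2.3. *If an $n$-stage rule has uncentered excess at most $e$ in one of the problems, then the excess of that problem at stage $n+m$ is at most $e+4/m$.*

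PROOF. To estimate $\theta_i$, choose $m$ of the other observations at random and let $\hat\mu$ be their mean. Subtract $\hat\mu$ from the remaining $n$ observations, apply the rule, and add $\hat\mu$ back.

Condition on the chosen indices and observations, and apply Jensen's inequality. The average risk is at most $e+\rho(E(\theta_I-\hat\mu)^2)$, where $I$ is uniform on the remaining indices. Now
$$1+E(\theta_I-\hat\mu)^2=(1+s^2)(1+1/m),$$
where $s^2=\sigma^2$ in the empirical Bayes problem and $s^2=v(\theta)(n+m)/(n+m-1)$ in the multivariate problem. The risk is thus at most $e+\rho(s^2)+1/m$. In the multivariate problem $\rho(s^2)\le\rho(v)+1/m\le r_{n+m}+3/m$. ∎

**3. Errors with bounded fourth moment.** The rule proposed in [4] is the centered James–Stein estimator
$$\delta_i=\bar X+\Big(1-\frac{n-1}{\sum_j(X_j-\bar X)^2}\Big)^+(X_i-\bar X).\tag{3.1}$$

THEOREM 3.1. *Let $K\ge3$ and let $\mathcal F$ consist of all error distributions with $EZ^4\le K$. Then*
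$$\lim ne_n^*=\lim ne_n=K,$$
*and both excesses of* (3.1) *are at most $K/n+O(n^{-3/2})$.*

PROOF. By (2.1) it suffices to bound the multivariate excess of (3.1) from above and $e_n^*$ from below.

*Upper bound.* Put $\nu=n-1$, $\lambda=|\theta^c|^2$, $m=\nu+\lambda$, $B=\nu/m$ and $a=1-B$. Let
$$U=|Z^c|^2-\nu,\qquad V=\langle\theta^c,Z\rangle,\qquad D=U+V,$$
so that $S=|X^c|^2=m+U+2V$. Let $C=\max(\nu,S)$. By Lemma 2.2,
$$E|\delta-\theta|^2\le1+\nu a+E(D^2/C).$$
We have $EU^2=2\nu+(EZ^4-3)\nu^2/n\le(K-1)\nu$ and $EV^2=\lambda$. Also $EUV=0$, since $EUZ_i$ does not depend on $i$.

Let $Q=U^-+|V|$. On $\{S<m\}$ we have $|D|\le Q$ and $m-S\le2Q$. Treating separately the cases $S\ge m$, $m/2\le S<m$ and $S<m/2$, we get
$$\frac{D^2}C\le\frac{D^2}m+\frac{4Q^3}{m^2}+\frac{16Q^4}{m^2\nu}.$$

Next, $EV^4\le K\lambda^2$. As in Hoeffding [12], $|Z^c|^2/\nu$ is an average over permutations of means of $\lfloor n/2\rfloor$ independent copies of $(Z_1-Z_2)^2/2$. These are nonnegative, with mean 1 and second moment at most $K$. Hence, for $t>0$,
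$$Ee^{-tU/\nu}\le\exp\{Kt^2/(2\lfloor n/2\rfloor)\}.$$
It follows that $E(U^-)^4=O(n^2)$ and $EQ^4=O(m^2)$. Thus $E(D^2/C)\le(K-1)B+a+O(n^{-1/2})$, uniformly in $\theta$ and $F$. Lemma 2.1 gives $nr_n\ge(\nu-1)a$, so
$$E|\delta-\theta|^2-nr_n\le1+(K-1)B+2a+O(n^{-1/2})\le K+O(n^{-1/2}).$$

*Lower bound.* Let $L_t$ be the sum of a Brownian motion of variance rate $\tau>1$ and $M$ times the difference of two Poisson processes of rate $\alpha/2$, all independent. Suppose $0<\alpha M^4<K-3$; if $K=3$, omit the Poisson part. Put $T=\tau+\alpha M^2$ and
$$Z=L_{1/T},\qquad\theta=\mu+L_1-L_{1/T}.$$
Then $Z$ is independent of $\theta$, $EZ^2=1$, and $EZ^4=3+\alpha M^4/T\le K$.

We use the classical identity $E(L_t\mid L_1)=tL_1$, which follows by differentiating characteristic functions (compare [1]). It shows that the Bayes estimator is $g_\vartheta(x)=x-(x-\mu)/T$, where $\vartheta=(\mu,\tau,\alpha)$. The Bayes risk therefore equals the envelope, and a rule exceeds the envelope by exactly $E(\delta_n-g_\vartheta(X_n))^2$.

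Fix $M$ and give $\vartheta$ a smooth product prior, with finite Fisher information, supported on a small box. Let $f_-(x)$ be the infimum over the box of the density of $X_n$. Then
$$e_n^*(\delta_n)\ge\int f_-(x)\,E\{\delta_n(X_1,\dots,X_{n-1},x)-g_\vartheta(x)\}^2\,dx.$$
Reveal the normal component, including $\mu$, and the two Poisson counts of each of the first $n-1$ observations. The information per observation is $\mathcal I=\operatorname{diag}(1/\tau,\,1/(2\tau^2),\,1/\alpha)$. By the multivariate van Trees inequality [10], for each $x$ the lower limit of $n$ times the inner expectation is at least
$$(E\nabla_\vartheta g)'(E\mathcal I)^{-1}(E\nabla_\vartheta g).$$
Apply Fatou's lemma as $n\to\infty$, and again as the box shrinks to a point. This gives
$$\liminf ne_n^*\ge\frac{\tau}{T^2}+\frac{2\tau^2+\alpha M^4}{T^3}.$$
Let $\tau\downarrow1$ and $M\to\infty$, with $\alpha M^4\uparrow K-3$. Then $T\to1$ and the right side tends to $K$. ∎

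For $K=3$ the lower bound uses only normal errors, so $\liminf ne_n^*\ge3$ for every $\mathcal F$.

**4. Errors with heavy tails.** Fix $1<q<2$ and $A\ge1$. In this section $\mathcal F$ consists of all error distributions with
$$P(Z^2>y)\le Ay^{-q}\quad\text{for all }y>0.\tag{4.1}$$
A standard normal variable $N$ qualifies, since $y^2P(N^2>y)\le(2/\pi)^{1/2}y^{3/2}e^{-y/2}<0.93$. Integrating (4.1) gives
$$E[Z^2;Z^2>y]\le\frac{qA}{q-1}y^{1-q},\qquad E[Z^4;Z^2\le y]\le\frac{2A}{2-q}y^{2-q}.\tag{4.2}$$

The excess is now decided by the treatment of a single observation of order $n^{1/2}$, which may come from a large parameter or from a large error. The shrinkage it can be given in the two problems is described by the positive functions $\phi^*$ and $\phi$, where
$$\phi^*(s)^2=\inf_{\mu\ge0}\frac{e^\mu}{1+\mu s}=\begin{cases}1,&s\le1,\\ e^{1-1/s}/s,&s>1,\end{cases}\qquad\phi(s)^2=\frac1{1+s}.$$
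Both are continuous and nonincreasing, and $\phi(s)^2<\phi^*(s)^2\le e/(1+s)$ for $s>0$.

For $f=\phi^*$ or $f=\phi$, and $0\le B\le1$, put
$$\psi_B(u)=u\{(1-Bf(Bu))^2-(1-B)^2\},\qquad J_k(f)=q\int_0^\infty(1-f(s)^k)s^{-q}\,ds,$$
$$c(f)=\max_{0\le B\le1}\int_0^\infty\psi_B(u)\,qu^{-q-1}du=\max_{0\le B\le1}B^q\{2J_1(f)-BJ_2(f)\}.\tag{4.3}$$
The second form follows by substituting $s=Bu$. Set $c^*=c(\phi^*)$ and $c=c(\phi)$. Since $\phi<\phi^*$, we have $0<c^*<c$.

We begin with the lower bound, which is in the spirit of the constrained risk inequality of Brown and Low [2]. Fix distinct $u_1,\dots,u_k>0$. Let $\xi$ be symmetric and independent of $N$, with $\xi^2=nu_j$ with probability $\alpha_{nj}$ and $\xi=0$ otherwise. Assume $\alpha_n=\sum_j\alpha_{nj}=o(1/n)$. Put $w=E\xi^2$ and
$$Z=(1-w)^{1/2}N+\xi.\tag{4.4}$$

LEMMA 4.1. *Suppose that, along a sequence of values of $n$, the empirical Bayes excess of $\delta_n$ under normal errors is at most $o(1)$. Then, for each $0<B<1$, its empirical Bayes excess under the errors* (4.4) *is at least*
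$$n\sum_j\alpha_{nj}\psi_B(u_j)-o(n\alpha_n),$$
*with $f=\phi^*$. If its multivariate excess under normal errors is at most $o(1)$, the same holds with $f=\phi$.*

PROOF. Put $v=1/B-1$, and note that $\rho(v+h)-\rho(v)=B^2h/(1+Bh)$. Let the $Y_i$ be independent $N(0,1/B)$, let $\zeta=\pm(nu)^{1/2}$ with an independent random sign, and set
$$\Delta(u)=\delta_n(Y_1,\dots,Y_{n-1},Y_n+\zeta).$$
In each model below, $X_i$ is $Y_i$ plus a possible jump. Conditioning on the $Y_i$ and the jumps splits the risk into a posterior variance and the mean squared distance from the posterior mean.

First take normal errors. Let each $\theta_i$ be $N(0,v)$ plus, with probability $\mu/n$, a copy of $\zeta$. The posterior variance is $\rho(v)$ and the envelope is $\rho(v+\mu u)$. Keeping only the event that coordinate $n$ alone jumps, we find under the first hypothesis
$$\frac\mu n\Big(1-\frac\mu n\Big)^{n-1}E\{\Delta(u)-\zeta-(1-B)Y_n\}^2\le\frac{B^2\mu u}{1+\mu Bu}+o(1).$$
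Since $\mu>0$ is arbitrary,
$$\limsup n^{-1}E(\Delta(u)-\zeta)^2\le uB^2f(Bu)^2\tag{4.5}$$
with $f=\phi^*$.

Under the second hypothesis, add $\zeta$ to $\theta_n$ with certainty and add nothing to the other coordinates. By Lemma 2.1, $Er_n(\theta)\le\rho(v+u)$. Hence
$$n^{-1}E\{\Delta(u)-\zeta-(1-B)Y_n\}^2\le B^2u/(1+Bu)+o(1),$$
which gives (4.5) with $f=\phi$. In either case the triangle inequality yields
$$\liminf n^{-1}E\Delta(u)^2\ge u(1-Bf(Bu))^2.\tag{4.6}$$

Now take the errors (4.4) and $\theta_i\sim N(0,v+w)$. The posterior variance is
$$B(v+w)(1-w)=\rho(v+w)-(1-B)^2w+O(w^2).$$
The risk therefore exceeds the envelope by at least
$$\sum_j\alpha_{nj}(1-\alpha_n)^{n-1}E\{\Delta(u_j)-B(v+w)Y_n\}^2-(1-B)^2w-O(w^2).$$
Since $w=n\sum_j\alpha_{nj}u_j\to0$, the lemma follows from (4.6). ∎

The rules that attain these bounds treat large observations separately, an idea used for a different purpose by Efron and Morris [6]. Fix $0<\epsilon<1/2$, and write $S=|X|^2$ and $W=|Z|^2$. Let
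$$\Lambda=\{i:X_i^2>\epsilon n\}\ \text{ if }S\le n\log n,\qquad\Lambda=\emptyset\ \text{ otherwise}.$$
Put $C=\max(n,\sum_{i\notin\Lambda}X_i^2)$ and $b=n/C$. Define $\delta_i=(1-\beta_i)X_i$, where
$$\beta_i=\begin{cases}b,&i\notin\Lambda,\\ (1-\epsilon)\,b\,f(bX_i^2/n),&\Lambda=\{i\}\text{ and }S\le n/\epsilon,\\ 0,&\text{otherwise.}\end{cases}\tag{4.7}$$
We take $f=\phi^*$ in the empirical Bayes problem and $f=\phi$ in the multivariate problem. For a constant $B\in[0,1]$ put
$$G=C(b-B)^2+B^2\sum_{i\in\Lambda}X_i^2,\qquad H=\sum_{i\in\Lambda}\beta_i^2X_i^2.$$

LEMMA 4.2. *If $f=\phi$, then $H\le(1-\epsilon)^2G$. If $f=\phi^*$ and the $X_i$ are independent and identically distributed, then*
$$EH\le(1-\epsilon)^2(1+o(1))EG+O(\log n),$$
*uniformly in $B$ and in their distribution.*

PROOF. We use the identity $\min_B\{x(b-B)^2+yB^2\}=b^2xy/(x+y)$. With $x=C$ and $y=X_i^2$ it proves the first assertion.

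For the second, we may condition on $\max X_i^2\le n/\epsilon$, since otherwise $H=0\le G$. Let $p_k$ be the binomial probability that exactly $k$ of the $X_i^2/n$ exceed $\epsilon$, and let $\mu=\sum kp_k$. We may assume $p_1>0$. Let $\eta_1,\dots,\eta_n,y$ be independent, with $\eta_i$ distributed as $X_1^2/n$ given that it is at most $\epsilon$, and $y$ as $X_1^2/n$ given that it exceeds $\epsilon$. Put
$$t_k=\max(1,\eta_1+\dots+\eta_{n-k}),\qquad s=y/t_1,\qquad\mathcal E=\{t_1\le1/\epsilon\}.$$
Then
$$EH\le n(1-\epsilon)^2p_1E[yt_1^{-2}\phi^*(s)^2;\mathcal E].$$

Let $\ell=\lfloor\epsilon\log n\rfloor-1$ and $h(t)=t(1/t-B)^2$. On $\mathcal E$, a sample with $1\le k\le\ell$ exceedances has $S\le n\log n$. Therefore
$$EG\ge n\sum_{k=0}^{\ell}p_kE[h(t_k)+kB^2y;\mathcal E].$$
The indicator of $\mathcal E$ is nonincreasing in each $\eta_j$, so
$$E[\eta_j;\mathcal E]\le E\eta_1\cdot P(\mathcal E)\le E\eta_1\cdot\exp\{1/\epsilon-(n-1)E\eta_1/2\}=O(1/n).$$
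Since $|h'|\le1$ on $[1,\infty)$, we may replace each $t_k$ by $t_1$ at a total cost $O(\log n)$. Let $P'=\sum_{k\le\ell}kp_k$, and note that $P'\le\mu\sum_{k\le\ell}p_k$. Minimizing over $B$ inside the expectation gives
$$EG\ge nP'E[yt_1^{-2}(1+\mu s)^{-1};\mathcal E]-O(\log n).$$

It remains to show that $(1+\mu s)\phi^*(s)^2\le(1+o(1))P'/p_1$. The left side is at most $e^\mu$, and it is at most $e\mu$ if $\mu\ge1$. On the other hand,
$$\frac{P'}{p_1}\ge\sum_{j<\ell}\binom{n-1}j\Big(\frac\mu n\Big)^j.$$
This sum tends to $e^\mu$ uniformly for $\mu\le6$. For $\mu>6$ and large $n$, its term $j=2$ already exceeds $e\mu$. ∎

LEMMA 4.3. *In either problem, the uncentered excess of* (4.7) *is at most*
$$An^{1-q}\{c(f)+M_q(\epsilon^{2-q}+\epsilon^{q-1})+o(1)\},$$
*where $M_q$ depends only on $q$.*

PROOF. Let $B=1/(1+E|\theta|^2/n)$, with $B=0$ if the expectation is infinite. Put
$$\Gamma=\sum_i(Z_i-\beta_iX_i)^2-|Z-BX|^2.$$
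The uncentered excess is the supremum of $E\Gamma/n$. Since $sf(s)^2\le e$,
$$\sum_i\beta_i^2X_i^2\le4nb,\qquad\Gamma\le2W+8n.\tag{4.8}$$
With $D_\Lambda=\sum_{i\notin\Lambda}X_iZ_i-n$, Lemma 2.2 gives
$$\Gamma\le-C(b-B)^2-2(b-B)D_\Lambda+\sum_{i\in\Lambda}\{(\beta_i^2-B^2)X_i^2-2(\beta_i-B)X_iZ_i\}.\tag{4.9}$$
Fix $0<\kappa\le\epsilon/16$ and let $\mathcal Q=\{\max Z_i^2\le\kappa n\}$. By (4.1), $P(\mathcal Q)\to1$.

*Step 1: no large error.* Applying $2xy\le\epsilon x^2/2+2y^2/\epsilon$ in (4.9),
$$\Gamma\le-(1-\tfrac\epsilon2)G+(1+\tfrac\epsilon2)H+\tfrac2\epsilon\Big(D_\Lambda^2/C+2\sum_\Lambda Z_i^2\Big).$$
Write $D_\Lambda=U+V-\sum_\Lambda X_iZ_i$, where $U=W-n$ and $V=\langle\theta,Z\rangle$. By Cauchy–Schwarz, the last parenthesis is at most
$$3U^2/n+3V^2/C+(3\log n+2)\sum_\Lambda Z_i^2.$$
We bound the three terms conditionally on $\theta$.

For the first, truncation and (4.2) give
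$$E[U^2/n;\mathcal Q]\le\frac{2A}{2-q}(\kappa n)^{2-q}+O(n^{3-2q}).$$

For the second, we may assume $\theta\ne0$. From $C\ge\max(n,S)/\log n$ and $|\theta|^2\le2S+2W$ we get
$$V^2/C\le(\log n)(2+2W/n)V^2/|\theta|^2.$$
On $\mathcal Q$, $W$ equals $W'=\sum Z_i^21\{Z_i^2\le\kappa n\}$. Expanding $V^2$ gives $EV^2W'\le(1+\kappa)n|\theta|^2$. Hence $E[V^2/C;\mathcal Q]\le6\log n$.

For the third, let $L=\{i:\theta_i^2>\epsilon n/4\}$. On $\mathcal Q$ we have $\Lambda\subset L$, and $X_i^2>\epsilon n/16$ for $i\in L$. Thus $\Lambda$ is empty unless $|L|\le16\epsilon^{-1}\log n$, and so $E[\sum_\Lambda Z_i^2;\mathcal Q]=O(\log n)$.

Lemma 4.2 applies conditionally on $\mathcal Q$. Since $(1+\epsilon/2)(1-\epsilon)^2<1-\epsilon$, we obtain, uniformly,
$$E[\Gamma;\mathcal Q]\le-\frac\epsilon2E[G;\mathcal Q]+\frac{12A}{\epsilon(2-q)}(\kappa n)^{2-q}+o(n^{2-q}).\tag{4.10}$$

*Step 2: a reduction.* Let $I$ be an independent uniform index. A tilde denotes the result of replacing $Z_I$ by $z$. Then
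$$E[\Gamma;\mathcal Q^c]\le n\int_{z^2>\kappa n}E\tilde\Gamma^+\,F(dz).\tag{4.11}$$
By (4.8), $E\tilde\Gamma^+\le2z^2+10n$. So the right side of (4.11) is $O(n^{2-q})$. The range $z^2>n/\kappa$ contributes at most $\kappa^{q-1}n^{2-q}$ times a constant depending only on $A$ and $q$.

Choose a sequence of values of $n$, $F$, and $\theta$ or $\pi$, along which $n^{q-2}E\Gamma$ tends to the upper limit of its supremum and $B$ tends to some $B_0$. If $E[G;\mathcal Q]/n\not\to0$, then (4.10) makes $E\Gamma$ negative along a subsequence, and we are done. We may therefore assume that $G/n\to0$ in probability. In particular $b\to B_0$ in probability.

*Step 3: one large error.* Let $\omega(u)=4u\min(u,\epsilon)+4u\min(\epsilon u,1)$. We claim that, if $z^2/n\to u\in[\kappa,1/\kappa]$ along any subsequence, then
$$\tilde\Gamma/n\le\psi_{B_0}(u)+\omega(u)+o_P(1).\tag{4.12}$$
Note that $W/n\to1$ in $L^1$, since $Z^2$ is uniformly integrable over $\mathcal F$.

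Suppose first that $B_0>0$. Then $S=O_P(n)$, $V=o_P(n)$, and $\theta_I$ and $Z_I$ are $O_P(1)$. Since $G\ge B^2\epsilon n$ when $\Lambda\ne\emptyset$, with probability tending to 1 all $X_i^2\le\epsilon n$. Since $b\to B_0$ and $S\ge W+2V$, we have $S/n\to1/B_0$. After the replacement, $\tilde X_I^2/n$ and $\tilde X_Iz/n$ tend to $u$. Apart from events of vanishing probability, there are two cases.

(i) $\tilde\Lambda=\emptyset$, which requires $u\le\epsilon$. Lemma 2.2 gives $\tilde\Gamma/n\le u^2+o_P(1)$, and $u^2\le\omega(u)$.

(ii) $\tilde\Lambda=\{I\}$, which requires $u\ge\epsilon$. Then $\tilde b\to B_0$, and by Lemma 2.2 the coordinates other than $I$ contribute at most $o_P(1)$ to $\tilde\Gamma/n$. Coordinate $I$ contributes
$$u\{(1-\tilde\beta_I)^2-(1-B_0)^2\}+o_P(1).$$
If $\tilde S\le n/\epsilon$, this is at most $\psi_{B_0}(u)+2\epsilon u+o_P(1)$. Otherwise $1/B_0+u\ge1/\epsilon$, so $B_0\le2\epsilon$ or $u\ge1/(2\epsilon)$. The contribution is then at most $2B_0u+o_P(1)$, and $2B_0u\le\omega(u)$.

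Suppose next that $B_0=0$. We show that $\tilde b\to0$. If $\tilde S>n\log n$, then $\tilde b<1/\log n$. Otherwise, use the fact that $X_I^2\le Sn^{-1/2}$ and $|Z_I|\le n^{1/4}$ with probability tending to 1. On that event $S\le\tilde S+X_I^2$ gives $X_I^2=o(n)$, so $|\tilde X_I|>|X_I|$. Hence $S<\tilde S\le n\log n$ and $\tilde C\ge C-\epsilon n$. Thus $\tilde b\to0$ in probability.

By (4.8), $\sum\tilde\beta_i^2\tilde X_i^2=o_P(n)$. Also $B^2|\tilde X|^2=o_P(n)$, since $E|B\theta|^2\le nB$. Cauchy–Schwarz now gives $\tilde\Gamma=o_P(n)$, and (4.12) is proved.

*Step 4: integration.* By (4.8), $\tilde\Gamma^+/n$ is uniformly integrable. Together with (4.12) and compactness, this gives
$$E\tilde\Gamma^+/n\le(\psi_{B_0}+\omega)(z^2/n)+o(1)$$
uniformly for $\kappa\le z^2/n\le1/\kappa$. The function $\psi_{B_0}+\omega$ is continuous, nondecreasing and zero at 0. By (4.1), this range therefore contributes to (4.11) at most
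$$An^{2-q}\Big\{\int_0^\infty(\psi_{B_0}+\omega)(u)\,qu^{-q-1}du+o(1)\Big\}.$$
The integral is at most $c(f)+M_q(\epsilon^{2-q}+\epsilon^{q-1})$. Add (4.10) and let $\kappa\to0$. ∎

THEOREM 4.1. *For the class* (4.1), *with $1<q<2$ and $A\ge1$,*
$$\lim n^{q-1}e_n^*=c^*A,\qquad\lim n^{q-1}e_n=cA.$$

PROOF. For the upper bounds, combine Lemma 4.3 with Lemma 2.3, taking $m$ of order $n^{q/2}$, and let $\epsilon\to0$.

For the lower bounds, choose $0<\eta<1$ and $0<u_1<\dots<u_{k+1}$. In (4.4) take
$$\alpha_{nj}=(1-\eta)An^{-q}(u_j^{-q}-u_{j+1}^{-q}),\qquad j\le k,$$
so that $P(\xi^2>y)\le(1-\eta)Ay^{-q}$. We check that $Z$ satisfies (4.1) for large $n$. The range $y\le1$ is trivial. For $1<y\le n^{1/2}$,
$$P(Z^2>y)\le0.93y^{-2}+O(n^{-q})\le y^{-q}.$$
For $y>n^{1/2}$,
$$P(Z^2>y)\le P(|\xi|>y^{1/2}-y^{1/4})+P(|N|>y^{1/4})\le(1-\eta+o(1))Ay^{-q}.$$

Only rules whose excess tends to 0 need be considered. Lemma 4.1 and (2.1) then give the lower limit
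$$(1-\eta)A\sum_j\psi_B(u_j)(u_j^{-q}-u_{j+1}^{-q}),$$
with the appropriate $f$. Refine and extend the partition, let $\eta\to0$, and take the supremum over $B$. ∎

THEOREM 4.2. *For the same class, suppose $\limsup n^{q-1}e_n^*(\delta_n)<cA$. Then $\liminf e_n(\delta_n)>0$, even if the supremum defining $e_n(\delta_n)$ is restricted to normal errors. In particular, this holds for every asymptotically stringent sequence of empirical Bayes rules.*

PROOF. Otherwise the second hypothesis of Lemma 4.1 holds along a subsequence. The construction just given shows that $n^{q-1}e_n^*(\delta_n)\ge cA-o(1)$ along it, a contradiction. The last assertion follows from $c^*<c$. ∎

The estimator (3.1) is asymptotically stringent in neither problem. Take $\theta=0$ and the errors used in the proof of Theorem 4.1. When exactly one error jumps, with $\xi^2=nu$, the average loss of (3.1) tends in probability to $u^2/(1+u)$. Both its excesses are therefore at least $(J_2(\phi)-o(1))An^{1-q}$. Since $J_1(\phi)<J_2(\phi)$ and $B^q(2-B)\le1$, we have $J_2(\phi)>c$. For $q=3/2$ the three constants are
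$$c^*\approx0.68,\qquad c\approx1.60,\qquad J_2(\phi)=3\pi/2\approx4.71.$$

**5. An example with different exponents.** Since $\phi^*=1$ on $[0,1]$, rare errors somewhat smaller than $n^{1/2}$ cost nothing to first order in the empirical Bayes problem. We now take a class of errors that exploits this.

Let $F_m$ be the distribution (4.4) in which $\xi=\pm m^{1/2}/4$ with total probability $m^{-3/2}$. Let $m_1=2$ and $m_{j+1}=\lceil e^{m_j}\rceil$. Let $\mathcal F$ consist of the normal distribution and the $F_{m_j}$. By Minkowski's inequality, $E|Z|^3\le3$ throughout $\mathcal F$.

THEOREM 5.1. *For this class, along the sequence $n=2m_j$,*
$$e_n^*=O(n^{-1}\log n),\qquad\liminf n^{1/2}e_n>0.$$

PROOF. The second assertion follows from (2.1) and Lemma 4.1, with $k=1$, $u_1=1/32$ and $f=\phi$. For the first, by Lemma 2.3 it suffices to find a rule for $n=m_j$ whose uncentered empirical Bayes excess is $O(n^{-1}\log n)$.

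Call $i$ *marked* if $1/32\le X_i^2/n\le1/8$. Let $\Lambda$ be the set of marked indices if there are at most two, and let $\Lambda=\emptyset$ otherwise. Define $C$ and $b$ from $\Lambda$ as before. Take $\beta_i=0$ if $i\in\Lambda$ and $|\Lambda|=2$, and $\beta_i=b$ in all other cases.

Let $B$ and $\Gamma$ be as in Lemma 4.3. Both (4.8) and (4.9) remain valid, and $C\ge\frac45\max(n,S)$. Put $d=b-B$ and $D=\langle X,Z\rangle-n$, and redefine
$$G=Cd^2+1_{\{|\Lambda|=2\}}B^2\sum_\Lambda X_i^2,\qquad H=1_{\{|\Lambda|=1\}}(b^2-B^2)\sum_\Lambda X_i^2.$$
Then (4.9) becomes
$$\Gamma\le-G+H-2dD+1_{\{|\Lambda|=2\}}\,2b\sum_\Lambda X_iZ_i.\tag{5.1}$$

If $F=F_m$ with $m\ge n$, let $E_0$ denote expectation given that no error jumps. For the other members of $\mathcal F$ let $E_0=E$; their jumps have $\xi^2\le\log n$. In all cases the errors under $E_0$ are independent and identically distributed, with mean 0 and variance in $[1-n^{-1/2},1]$. Moreover $E_0Z_1^4$ and $E_0\max Z_i^2$ are $O(\log n)$. Bounding $U$ and $V$ as in Step 1 of Lemma 4.3, now without truncation, gives $E_0(D^2/C)=O(\log n)$.

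*No jump.* Let $p_k$ be the probability under $E_0$ of exactly $k$ marked indices. If $p_1>0$, define $\eta_i$, $y$ and $t_k$ as in Lemma 4.2, using the unmarked and marked conditional distributions. Put $d_k=1/t_k-B$. Since $p_1^2\le4p_0p_2$ and $y\le1/8$,
$$E_0H/n=p_1E[(2Bd_1+d_1^2)y]\le p_2B^2Ey+\tfrac12(p_0+p_1)Ed_1^2.$$
On the other hand,
$$E_0G/n\ge2p_2B^2Ey+p_0Ed_0^2+p_1Ed_1^2.$$
By exchangeability, $Ed_1^2-Ed_0^2\le2E(\eta_n/t_0)\le2/n$. Thus $E_0H\le\frac12E_0G+1$, which is trivial if $p_1=0$.

When $|\Lambda|=2$ we have $b^2\sum_\Lambda X_i^2\le2G$. So the last two terms of (5.1) total at most $G/4+O(D^2/C+\max Z_i^2)$. Consequently
$$E_0\Gamma\le-\tfrac14E_0G+O(\log n).\tag{5.2}$$

If $F=F_m$ with $m>n$, then $m\ge e^n$, and by (4.8) the samples containing a jump contribute at most $O(1)$ to $E\Gamma$. It remains to treat $F=F_n$. If $J$ is the number of jumps, then $EJ(J-1)\le1/n$, so samples with $J\ge2$ contribute at most $O(1)$. Also $P(J=1)\le n^{-1/2}$.

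*One jump.* By symmetry, add $\xi=\pm n^{1/2}/4$ to $Z_n$, and denote the result by a tilde. Then $\tilde C\ge C/4$ and $\tilde D=D+\xi(X_n+Z_n)+\xi^2$. From (5.1),
$$\tilde\Gamma\le(\tilde D-\xi^2)^2/\tilde C+O\big(n|\tilde d|+nB1_{\{|\tilde\Lambda|=2\}}+n^{1/2}\max|Z_i|\big).$$
Exchangeability gives $E_0(X_n^2/C)=O(1/n)$, so the first term has expectation $O(\log n)$.

We always have $|\tilde C-C|=O(n+X_n^2)$, and hence $|\tilde b-b|=O(b^2+X_n^2/C)$. If $|X_n|>n^{1/2}/20$, then $b\le400X_n^2/C$. If $|X_n|\le n^{1/2}/20$, the jump changes index $n$ from unmarked to marked. In that case $|\tilde\Lambda|=2$ only if exactly one index was marked before, and $|\tilde C-C|\le X_n^2$ if none was. Using $B\le b+|d|$ and $b^2\le B^2+2|d|$, we conclude that
$$E_0\tilde\Gamma\le O\big(n\{E_0|d|+Bp_1+B^2(1-p_0)\}+(n\log n)^{1/2}\big).\tag{5.3}$$

Both $E_0|d|$ and $Bp_1\le2Bp_2^{1/2}$ are $O((E_0G/n)^{1/2})$. For the third term we may assume $B>200/n$, since otherwise it is negligible. Let $\mu=\sum kp_k$, and let $\mu_0$ be a large absolute constant. If $\mu\le\mu_0$, then $1-p_0=O(p_1)$.

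Suppose $\mu>\mu_0$. Since $E_0X_1^2\le1/B$, the variable $X_1^2/n$ is at most $1/100$ with probability at least $1/2$. It therefore gives probability at most $1-\mu/n$ to each interval of length $1/100$. The Kolmogorov–Rogozin inequality [8] states that if $n$ independent variables each give probability at most $1-\gamma$ to every interval of length $l$, then their sum gives probability $O(l'l^{-1}(n\gamma)^{-1/2})$ to every interval of length $l'\ge l$. For large $\mu_0$, it follows that $|S/n-1/B|>2$ with probability at least $1/2$. Since $|1/b-S/n|\le1$, on this event $|d|\ge B^2/2$. Hence $B^2\le4E_0|d|$.

In all cases (5.3) gives $E_0\tilde\Gamma\le O(\{n(E_0G+\log n)\}^{1/2})$. Combining this with (5.2),
$$E\Gamma\le-\tfrac18E_0G+O\big((E_0G)^{1/2}\big)+O(\log n)\le O(\log n).\qquad∎$$

For every class $\mathcal F$ with bounded third absolute moments, Theorem 4.1 gives $e_n=O(n^{-1/2})$, while Section 3 gives $\liminf ne_n^*\ge3$. Apart from the logarithm, the gap in Theorem 5.1 is therefore the largest possible for such classes.

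REFERENCES

[1] Akyol, E., Viswanatha, K. and Rose, K. (2012). On conditions for linearity of optimal estimation. *IEEE Trans. Inform. Theory* **58** 3497–3508.

[2] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[3] Cogburn, R. (1965). On the estimation of a multivariate location parameter with squared error loss. *Bernoulli, Bayes, Laplace Anniversary Volume* 24–29. Springer.

[4] Cogburn, R. (1967). Stringent solutions to statistical decision problems. *Ann. Math. Statist.* **38** 447–463.

[5] Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

[6] Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* **67** 130–139.

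[7] Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117–130.

[8] Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5** 210–216.

[9] Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50** 2737–2766.

[10] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[11] Hesselager, O. (1992). Rates of risk convergence of empirical linear Bayes estimators. *Scand. Actuarial J.* 88–94.

[12] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[13] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

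[14] Li, K.-C. (1985). From Stein's unbiased risk estimates to the method of generalized cross validation. *Ann. Statist.* **13** 1352–1377.

[15] Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[16] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[17] Robbins, H. (1983). Some thoughts on empirical Bayes estimation. *Ann. Statist.* **11** 713–723.
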